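\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\pv}{\boldsymbol{p}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\Fv}{\boldsymbol{F}}
\newcommand{\Gv}{\boldsymbol{G}}
\newcommand{\alphav}{\boldsymbol{\alpha}}
\newcommand{\OA}{\mathcal{O}_A}
\newcommand{\OB}{\mathcal{O}_B}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Fo}{F^{\circ}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Coordinate Descent Rates via a Single Integral}
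\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent with adaptive sampling converges at a rate set by the dual residuals and the smallest sampling probability, as shown by Perekrestenko, Cevher and Jaggi. We give a short, self-contained proof of their main theorem with the same constants. One elementary integral replaces the warm-up phase, the step-size schedule and the induction. The argument also covers accuracies that the original proof leaves out, and it applies to gap-wise sampling as well.
\end{abstract}

\section{Introduction}

Coordinate descent (CD) improves one randomly chosen variable at a time, and it can profit from adapting this choice to the current iterate. \citet{PCJ} analyze adaptive rules for the template
\[
\min_{\alphav\in\R^n}\ f(A\alphav)+\sum_i g_i(\alpha_i),
\]
where $f$ is smooth and convex and the $g_i$ are convex with bounded domains. Their main result, Theorem~3.3, gives an $O(1/t)$ rate together with iteration bounds for the suboptimality and the duality gap. The iteration bounds depend only logarithmically on the initial error.

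Their proof treats the run in two phases. A geometric series handles a warm-up phase. An induction with a decreasing step size then verifies a rate that has to be guessed in advance. In this work we count iterations instead. If an iteration at error level $x$ gains at least $h(x)$, with $h$ increasing, then the number of iterations is at most $\int dx/h(x)$. For CD this integral is elementary, and its value is the bound to be proved.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the three conclusions of the theorem with their original constants. The complete proof, including the descent inequality, takes about a page.
\item We remove a restriction on the target accuracy that the original proof needs but its statement omits.
\item We obtain the rate for gap-wise sampling, originally proved by a second induction, from the same integral.
\end{itemize}

\noindent\textit{Outline:} Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} shows that two qualifications in the gap guarantee cannot be dropped. Section~\ref{sec:disc} compares the argument with earlier ones. Appendix~\ref{app} contains the proofs.

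\section{Preliminaries}\label{sec:prelim}

\subsection{Primal-dual setup}

Let $A=[\av_1,\dots,\av_n]\in\R^{d\times n}$, and let $f:\R^d\to\R$ be convex and $1/\beta$-smooth. Let each $g_i:\R\to\R\cup\{+\infty\}$ be proper, closed and convex, with an $L_i$-Lipschitz conjugate $g_i^*$. The two objectives are
\[
\OA(\alphav):=f(A\alphav)+\sum_i g_i(\alpha_i),\qquad
\OB(\wv):=f^*(\wv)+\sum_i g_i^*(-\av_i^\top\wv).
\]
Since $g_i(u)\ge uv-g_i^*(0)-L_i|v|$ for all $v$, the domain of $g_i$ lies in $[-L_i,L_i]$. All minima below are therefore attained. We write $\alphav^\star$ for a minimizer of $\OA$.

\paragraph{Duality gap.}
The gap of a pair is the jointly convex function $G(\alphav,\wv):=\OA(\alphav)+\OB(\wv)$. We put $\wv(\alphav):=\nabla f(A\alphav)$ and $G(\alphav):=G(\alphav,\wv(\alphav))$.

\subsection{Dual residuals}

We use the equality case of the Fenchel--Young inequality \citep[Theorem~23.5]{Roc}. For a proper closed convex $\varphi$, the conditions $\varphi(u)+\varphi^*(v)=u^\top v$, $v\in\partial\varphi(u)$ and $u\in\partial\varphi^*(v)$ are equivalent.

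Fix $\alphav$ with $\OA(\alphav)<\infty$, let $\wv=\wv(\alphav)$, and set
\[
\ell_i(u):=g_i(u)+u\,\av_i^\top\wv .
\]
This convex function has minimum value $-g_i^*(-\av_i^\top\wv)$, attained exactly on $\partial g_i^*(-\av_i^\top\wv)$.

\begin{definition}
Let $u_i$ be the minimizer of $\ell_i$ nearest to $\alpha_i$. The (signed) \emph{dual residual} and the \emph{coordinate-wise gap} are
\[
\kappa_i:=u_i-\alpha_i,\qquad G_i:=\ell_i(\alpha_i)-\ell_i(u_i)\ge0 .
\]
\end{definition}

Thus $G_i=0$ when $\kappa_i=0$. The equality $f(A\alphav)+f^*(\wv)=\wv^\top A\alphav$ gives $G(\alphav)=\sum_iG_i$.

\subsection{Coordinate Descent}

CD starts at a fixed point $\alphav^{(0)}$ with finite objective. At iteration $t=0,1,\dots$ it draws a coordinate from a distribution $\pv^{(t)}$, which may depend on the past. It then minimizes $\OA$ along that coordinate to obtain $\alphav^{(t+1)}$. Write
\[
\wv^{(t)}:=\wv(\alphav^{(t)}),\qquad
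\eps_A^{(t)}:=\OA(\alphav^{(t)})-\OA(\alphav^\star),\qquad
I_t:=\{i:\kappa_i^{(t)}\ne0\}.
\]
The sampling is \emph{coherent} if $p_i^{(t)}>0$ on $I_t$. The rates involve two constants $\pmin\in(0,1]$ and $\Fo>0$ such that, at every iteration under consideration,
\begin{equation}\label{eq:ass}
p_i^{(t)}\ge\pmin\ \ (i\in I_t),\qquad
\E[F^{(t)}]\le\Fo,\quad\text{where }
F^{(t)}:=\frac1{n^2\beta}\sum_{i\in I_t}\frac{|\kappa_i^{(t)}|^2\|\av_i\|^2}{p_i^{(t)}} .
\end{equation}
These are the properties of $\pmin$ and $\Fo$ that the proof of \citet{PCJ} uses.

\section{CD with Adaptive Sampling}\label{sec:main}

\subsection{Key lemmas}

Put $\delta_t:=\E[\eps_A^{(t)}]$ and $\Gamma_t:=\E[G(\alphav^{(t)})]$. The first lemma is the usual descent inequality.

\begin{lemma}\label{lem:descent}
We have $\Gamma_t\ge\delta_t$. Under \eqref{eq:ass}, for all $\gamma\ge\pmin n^2\Fo$ and $s\in[0,1]$,
\begin{equation}\label{eq:descent}
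\delta_t-\delta_{t+1}\ \ge\ \pmin\Big(s\,\Gamma_t-\frac{\gamma s^2}{2}\Big).
\end{equation}
\end{lemma}

The second lemma concerns only sequences of numbers. It does the work of both phases of the original proof.

\begin{lemma}\label{lem:count}
Let $\gamma>0$. Suppose that $\Gamma_k\ge\delta_k$ and that \eqref{eq:descent} holds for all $s\in[0,1]$ at every index $k<t$. If $\delta_t>0$, then
\begin{equation}\label{eq:count}
\pmin\,t\ \le\ \frac{2\gamma}{\delta_t}-2+\log\max\Big\{1,\ \frac{2\delta_0}{\gamma}-1\Big\}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{The main theorem}

\begin{theorem}[{\citealp[Theorem~3.3]{PCJ}}]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, assume \eqref{eq:ass}. For $\eps>0$ put
\[
t_0:=\max\Big\{0,\ \frac1{\pmin}\log\frac{2\eps_A^{(0)}}{n^2\pmin\Fo}\Big\},\qquad
T_0:=t_0+\frac{4\Fo n^2}{\eps}-\frac2{\pmin}.
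\]
\begin{enumerate}
\item[(a)] For every $t\ge0$,
\[
\E[\eps_A^{(t)}]\le\frac{2\Fo n^2+2\eps_A^{(0)}/\pmin}{2/\pmin+t}.
\]
\item[(b)] For every iteration $t\ge T_0$, we have $\E[\eps_A^{(t)}]\le\eps/2$.
\item[(c)] Let $W$ consist of $N\ge\max\{1/\pmin,\ \Fo n^2/\eps\}$ consecutive iteration indices, none below $T_0$. The averages $\bar\alphav,\bar\wv$ of $\alphav^{(t)},\wv^{(t)}$ over $W$ satisfy
\begin{equation}\label{eq:gap}
\E[G(\bar\alphav,\bar\wv)]\ \le\ \frac1N\sum_{t\in W}\E[G(\alphav^{(t)})]\ \le\ \eps .
\end{equation}
In particular, one may take $W=\{t:\max\{0,T_0\}\le t\le T\}$ for any integer
\begin{equation}\label{eq:T}
T\ \ge\ t_0+\frac{5\Fo n^2}{\eps}-\frac1{\pmin},
\end{equation}
provided, in the case $T_0<0$, that $T+1\ge1/\pmin$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app}, makes two choices of $\gamma$ in \eqref{eq:count} and one choice of $s$ in \eqref{eq:descent}.

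\begin{remark}[The output]
The original statement writes $G(\bar\alphav)\le\eps$ and leaves $\bar\alphav$ undefined. Its proof bounds $\E[G(\bar\alphav,\bar\wv)]$ for the window $\{T_0,\dots,T-1\}$. That window exists when $T_0$ is a nonnegative integer, and under \eqref{eq:T} it is then admissible in (c).

If $f$ is quadratic, as for the Lasso and the SVM, then $\bar\wv=\wv(\bar\alphav)$ and \eqref{eq:gap} reads $\E[G(\bar\alphav)]\le\eps$. For general $f$, the middle term of \eqref{eq:gap} gives the same conclusion for an iterate drawn uniformly from $W$.
\end{remark}

\begin{remark}[The range of $\eps$]
The original induction starts at $t_0$ and so needs $T_0\ge t_0$, that is, $\eps\le2\pmin n^2\Fo$. The proviso in (c) never applies in that range. Lemma~\ref{lem:count} holds from $t=0$ on, so our proof needs no restriction on $\eps$ and no rounding of $t_0$.
\end{remark}

\subsection{Gap-wise sampling}

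For a nonzero $\xv\in\R^n_+$, let $\chi(\xv):=\sqrt n\,\|\xv\|_2/\|\xv\|_1\ge1$ be the nonuniformity measure of \citet{Oso}. At $\alphav^{(t)}$ put $\Gv:=(G_i)_i$, $\Fv:=(\|\av_i\|^2\kappa_i^2)_i$ and
\[
F_g^{(t)}:=\frac{\chi(\Fv)\,\|\Fv\|_1}{n\beta\,\chi(\Gv)^3},
\]
with $F_g^{(t)}:=0$ if either vector vanishes.

\begin{corollary}\label{cor:gap}
In place of \eqref{eq:ass}, assume that $p_i^{(t)}=G_i/G(\alphav^{(t)})$ whenever $G(\alphav^{(t)})>0$, and that $\E[F_g^{(t)}]\le\Fo_g$ with $\Fo_g>0$. Then Theorem~\ref{thm:main} holds with $1/n$ and $\Fo_g$ in place of $\pmin$ and $\Fo$.
\end{corollary}

Part (a) of the corollary is Theorem~3.7 of \citet{PCJ}. See Appendix~\ref{app} for the proof.

\section{Limits of the gap guarantee}\label{sec:examples}

The next two examples explain the wording of Theorem~\ref{thm:main}(c). They play no part in its proof. Both use uniform sampling and start at the origin.

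\paragraph{Very short runs.}
When $T_0<0$, condition \eqref{eq:T} alone does not give a small gap. Take $n=100$, $d=1$, $\av_i=1$ and $f(z)=\frac12(z-10)^2$, and let each $g_i$ be the indicator of $[0,1]$. Then $\eps_A^{(0)}=50$, and \eqref{eq:ass} holds with $\pmin=1/100$ and $\Fo=1$. For $\eps=500$, condition \eqref{eq:T} reads $T\ge0$. However, every convex combination $\alphav$ of $\alphav^{(0)},\dots,\alphav^{(4)}$ has $z:=\sum_i\alpha_i\le4$, so
\[
G(\alphav)=(10-z)(100-z)\ge576>\eps .
\]

\paragraph{Non-quadratic losses.}
In general, $\bar\wv$ cannot be replaced by $\wv(\bar\alphav)$ in \eqref{eq:gap}. Take $A=I_2$, let $g_1,g_2$ be the indicators of $[0,2]$ and $[0,M]$, and let
\[
f(x,z)=\tfrac12[z+x-1]_+^2+\tfrac12[z-x+1]_+^2-x-z .
\]
This function is convex and $2$-smooth, with $\nabla f(x,0)=(x-2,\ |x-1|-1)$. CD stays at $(0,0)$ until it draws the first coordinate, and at $(2,0)$ afterwards. At both points $\kappa_2=0$. Hence $\pmin=\frac12$, $\Fo=4$ and $\eps_A^{(0)}=2$ for every $M$.

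Fix a window of length $N\ge2$. With a positive probability that does not depend on $M$, both points occur in it. Then $\bar\alphav=(x,0)$ with $|x-1|\le1-2/N$, and $G(\bar\alphav)\ge G_2\ge2M/N$. So $\E[G(\bar\alphav)]\to\infty$ as $M\to\infty$.

\section{Discussion}\label{sec:disc}

The descent inequality goes back to the analysis of stochastic dual coordinate ascent by \citet{SSZ}. So do the summation over a final window and the random output, and we use these ideas unchanged. Step lengths proportional to $1/p_i$ appear in \citet{ZZ} for fixed sampling and in \citet{CQR} for adaptive sampling. The primal-dual setting is that of \citet{DFTJ}.

Our proof differs in how it solves the recursion. \citet{PCJ} inherit the warm-up phase and the induction from \citet{SSZ}. The later rates of \citet{STC} also begin after a warm-up time. The closest argument we know is the line-search analysis of block-coordinate Frank--Wolfe in \citet[Appendix~C]{LJSP}. It optimizes the step in the bound, as we do. It then treats a geometric phase separately, and restarts with a differential-equation comparison for the remaining phase. That paper also notes that averaging requires a convex gap function, as in the quadratic case. For generalized Frank--Wolfe, \citet{Zhao} likewise splits the run at a switching index and applies an integral comparison from \citet{BLY} to the second part.

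Bounding a running time by the integral of the reciprocal progress is itself classical. It is used by \citet{KUW} and underlies the variable drift theorem \citep{MRC,Joh}. Our observation is that it can be applied to the exact progress function over the whole run. There is then no switching time to estimate, no geometric series, and no second recursion to start. The same calculation gives both (a) and (b), with the stated constants.

\paragraph{Conclusion.}
The main theorem of \citet{PCJ} follows from one comparison step, one integral and one telescoping sum. Any other sampling rule that satisfies \eqref{eq:descent} inherits all three guarantees.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Condition on the past and write $\alphav=\alphav^{(t)}$. Convexity and smoothness of $f$ say that, for every $\alphav'$ with finite objective,
\[
0\ \le\ \OA(\alphav')-\OA(\alphav)-\sum_i\big(\ell_i(\alpha_i')-\ell_i(\alpha_i)\big)\ \le\ \frac{\|A(\alphav'-\alphav)\|^2}{2\beta}.
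\]
The left inequality at $\alphav'=\alphav^\star$ gives $\eps_A^{(t)}\le\sum_iG_i$, so $\delta_t\le\Gamma_t$.

Now let $\alphav'=\alphav+s_i\kappa_i\ev_i$ with $s_i\in[0,1]$. By convexity, this move lowers $\ell_i$ by at least $s_iG_i$. Exact minimization does at least as well as $\alphav'$. So if coordinate $i$ is drawn, the right inequality gives
\begin{equation}\label{eq:one}
\eps_A^{(t)}-\eps_A^{(t+1)}\ \ge\ s_iG_i-\frac{s_i^2\kappa_i^2\|\av_i\|^2}{2\beta}.
\end{equation}
Take $s_i=s\,\pmin/p_i^{(t)}$ on $I_t$, and $s_i=0$ elsewhere, where $G_i=0$. The mean of the right side over $i\sim\pv^{(t)}$ is $s\,\pmin G(\alphav)-\frac12s^2\pmin^2n^2F^{(t)}$. Taking expectations gives \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The choice $s=0$ shows that $\delta_0\ge\dots\ge\delta_t>0$. For $x>0$ let
\[
h(x):=\max_{0\le s\le1}\Big(sx-\frac{\gamma s^2}2\Big)=
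\begin{cases}x^2/(2\gamma),&x\le\gamma,\\ x-\gamma/2,&x\ge\gamma.\end{cases}
\]
This function is positive and increasing, and $\delta_k-\delta_{k+1}\ge\pmin h(\delta_k)$ for $k<t$. So the integral of $1/h$ over each interval $[\delta_{k+1},\delta_k]$ is at least $\pmin$. Summing, and splitting the integral at $\gamma$,
\[
\pmin\,t\ \le\ \int_{\delta_t}^{\max\{\gamma,\delta_0\}}\frac{dx}{h(x)}
\ \le\ \int_{\delta_t}^{\gamma}\frac{2\gamma\,dx}{x^2}+\int_\gamma^{\max\{\gamma,\delta_0\}}\frac{dx}{x-\gamma/2}.
\]
The second step is an equality if $\delta_t\le\gamma$. If $\delta_t>\gamma$, it holds because the integral from $\delta_t$ to $\gamma$ runs backwards and $h(x)\le x^2/(2\gamma)$ for all $x$. The right side equals that of \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We may assume $\delta_t>0$. Take $\gamma=\pmin n^2\Fo+\delta_0$. The logarithm in \eqref{eq:count} vanishes, so $\delta_t\le2\gamma/(2+\pmin t)$, which is the claim.

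(b) Take $\gamma=\pmin n^2\Fo$. If $\delta_t>\eps/2$, then \eqref{eq:count} gives
\[
\pmin t<\frac{4\gamma}{\eps}-2+\log\max\Big\{1,\frac{2\delta_0}{\gamma}\Big\}=\pmin T_0 .
\]

(c) The first inequality in \eqref{eq:gap} is Jensen's. For the second, keep $\gamma$ as in (b) and sum \eqref{eq:descent} over $W$ with $s=1/(\pmin N)\le1$. By (b),
\[
\frac1N\sum_{t\in W}\Gamma_t\ \le\ \delta_{\min W}+\frac{\Fo n^2}{2N}\ \le\ \frac\eps2+\frac\eps2 .
\]
It remains to count the indices in the stated window. If $T_0\ge0$, there are at least $T-T_0\ge1/\pmin+\Fo n^2/\eps$ of them. If $T_0<0$, then $\Fo n^2/\eps<1/\pmin$, and there are $T+1\ge1/\pmin$ of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Suppose $G:=G(\alphav^{(t)})>0$, and average \eqref{eq:one} with $s_i=s/\chi(\Gv)^2\in[0,1]$. By Cauchy--Schwarz, the conditional expected decrease is at least
\[
\frac{s\,\|\Gv\|_2^2}{\chi(\Gv)^2\,G}-\frac{s^2\,\|\Gv\|_2\|\Fv\|_2}{2\beta\,\chi(\Gv)^4\,G}
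=\frac1n\Big(sG-\frac{nF_g^{(t)}s^2}{2}\Big).
\]
If $G=0$, the right side is zero and is again a lower bound. Hence \eqref{eq:descent} holds with $1/n$ in place of $\pmin$, for all $\gamma\ge n\Fo_g$. Lemma~\ref{lem:count} and the proof of Theorem~\ref{thm:main} use nothing else about the sampling.
\end{proof}

\end{document}
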